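\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\cmin}{c_{\min}}
\newcommand{\cmax}{c_{\max}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cP}{\mathcal{P}}

\title{Service Hosting at the Edge with One Partial Level:\\
The Optimal Deterministic Competitive Ratio for Large Fetch Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the hosting problem of Narayana et al., in which a provider keeps none, a fraction $\alpha$, or all of a service on a rented edge server and pays $M$ per unit fetched. Rents and requests are adversarial, with at most one request per time-slot. Their bound on the competitive ratio is $4+O(1/M)$. We give an explicit number $\rho^*<3$, depending on $\alpha$, the service cost $g(\alpha)$ and the minimum rent, such that no deterministic online policy has ratio below $\rho^*$. We also give a policy with ratio at most $\rho^*+\max\{2,(1-g(\alpha))/\alpha\}/M$. This determines the optimal deterministic ratio as $M\to\infty$ for all values of the other parameters. When the minimum rent is at most $1/2$ and $M$ is large, the partial level lowers the ratio even if the offline optimum has no use for it. With $k+1$ equally spaced levels and linear service cost, the optimal ratio tends to $2+1/k$ as $M\to\infty$ and the minimum rent tends to zero.
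\end{abstract}

\section{Introduction}
A provider that rents an edge server must keep deciding how much of its service to store there. Storing more reduces the latency of requests, but it increases the rent, and whatever is evicted must be fetched again before it can be used. Narayana, Agarwala, Prakash, Karamchandani and Moharir \cite{source} formalized this problem with three hosting levels $0$, $\alpha$ and $1$. Their main theorem bounds the competitive ratio of the policy $\alpha$-RetroRenting ($\alpha$-RR) by
\begin{equation}\label{eq:old}
4+\frac1M+\max\Big\{\frac1M,\frac{1-g(\alpha)}{M\alpha}\Big\}.
\end{equation}
Their lower bound for deterministic policies is below $2$ for large $M$.

Work on closely related problems suggests that the right constant is $3$. This is the optimal deterministic ratio for two states \cite{bls}, and for any number of integer states on a line under arbitrary convex costs \cite{aq}. In the hosting problem, however, an adversary controls only requests and rent. We show that a policy can exploit this restriction, and we determine by how much.

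\subsection{Main Contributions}
All results concern deterministic policies in the adversarial model of Section~\ref{sec:setup}.
\begin{itemize}
\item[--] We give a policy, $\alpha$-TwoTimer, with ratio at most $\rho^*+\max\{2,(1-g(\alpha))/\alpha\}/M$ for an explicit $\rho^*<3$. This is smaller than \eqref{eq:old} by more than $1$ for all parameters (Theorem~\ref{thm:upper}).
\item[--] We prove that no policy has ratio below $\rho^*$, for any $M$ and even for constant rent (Theorem~\ref{thm:lower}).
\item[--] The partial level is not needed offline when $\alpha+g(\alpha)\ge1$ \cite{source}. We show that it still helps online if the minimum rent is at most $1/2$ and $M$ is large (Remark~\ref{rem:useful}).
\item[--] We partly answer the question in \cite{source} about further levels. We find the optimal large-$M$ ratio for any number of levels, provided that $r+g(r)\ge1$ at each level $r$ and the minimum rent is small enough (Theorem~\ref{thm:many}). For a fixed strictly decreasing, convex, Lipschitz $g$, sufficiently fine levels give ratio $2+\varepsilon+O(1/M)$ (Theorem~\ref{thm:fine}).
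\end{itemize}

\subsection{Related Work}
RetroRenting was introduced for two levels in \cite{rr}, and a variant with two levels of computing power appears in \cite{madnaik}. Prakash, Karamchandani and Moharir \cite{regret} allow any number of levels. They focus on regret, and their competitive bounds grow with $M$.

Hosting is a task system \cite{bls} with a restricted set of tasks. The closest sharp result is that of Lu, Tu, Chau, Chen and Lin \cite{chase} on scheduling a generator. In our notation, their algorithm CHASE has the optimal two-level ratio $\min\{3-2\cmin,1/\cmin\}$. Lazy Capacity Provisioning \cite{lcp} is $3$-competitive for convex costs on a line. Albers and Quedenfeld \cite{aq} proved that $3$ is optimal for integer states, while $2$ is attainable with continuous states \cite{bansal} or randomization \cite{aq}. In these works the current cost is seen before the decision is made. We use the clipped counters and the decomposition into layers of \cite{chase}, and Lemma~\ref{lem:offline} adapts their offline solution. Unlike CHASE, our policy may move before the offline decision is certain.

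For linear $g$ and equally spaced levels, hosting resembles a two-state task system served by a team of $k$ agents. The general rounding theorem of Cosson and Massouli\'e \cite{cm} gives ratio $2+8/k$ for that problem when $k\ge4$. Theorem~\ref{thm:many} gives the exact limiting constant for hosting. The policy in Theorem~\ref{thm:fine} combines two known ideas: the linear fractional rule for two states (see \cite{bb}) and rounding with hysteresis, as in \cite{cm}.

\section{System Setup}\label{sec:setup}
We use the adversarial setting of \cite[Model~1]{source}.

\subsection{Requests, Rent and Hosting Levels}
\begin{assumption}\label{as:input}
Time-slot $t$ has $x_t\in\{0,1\}$ requests and rent $c_t\in[\cmin,\cmax]$, where $\cmin>0$ is known.
\end{assumption}
\begin{assumption}\label{as:three}
The fraction hosted in time-slot $t$ is $r_t\in\{0,\alpha,1\}$, where $0<\alpha<1$. A request costs $g(r_t)$, where $g(0)=1>g(\alpha)>g(1)=0$.
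\end{assumption}

\subsection{Sequence of Events and Cost Model}
The rent $c_t$ is announced, the policy chooses $r_t$, and then $x_t$ is revealed. With $r_0=0$ and fetch cost $M>0$, a policy $\cP$ pays
\[
C^{\cP}=\sum_t\big(M(r_t-r_{t-1})^++c_tr_t+x_tg(r_t)\big).
\]

\subsection{Metric and Goal}
Let $C^{\OPT}$ be the optimal offline cost. The competitive ratio $\rho^{\cP}$ is the least $\rho$ such that $C^{\cP}\le\rho\,C^{\OPT}$ on all finite inputs. We seek to minimize it. Our policies have $r_1=0$ and our lower bounds allow an additive constant, so the results also hold if $r_1=0$ is imposed on every policy.

\section{Our Hosting Policy}\label{sec:policy}
Write
\[
c=\cmin,\qquad a=g(\alpha)+\alpha c,\qquad m=\min\{a,c\}.
\]
A time-slot with a request and minimum rent costs $1$, $a$ and $c$ at the three levels. If $m\ge1$, never hosting is optimal on every input. For $m<1$, put
\[
b=\min\{a,\,1-\alpha(1-m)\},\qquad p=\frac{1-b}{\alpha},\qquad q=\frac{b-m}{1-\alpha},\qquad T=\frac1q .
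\]
Then $p\ge1-m\ge q\ge0$. If $b<a$, then $p=q=1-c$. Also, $q=0$ (and $T=\infty$) exactly when $a\le c$.

We first describe the policy on a \emph{fluid input}, a sequence of \emph{busy} and \emph{idle} pieces during which the level may change at any instant. At level $r$, a busy piece costs $A(r)=g(r)+cr$ per unit length and an idle piece costs $r$ per unit length. Raising the level by $z$ costs $z$. Time-slot $t$ is converted into two pieces:
\begin{itemize}
\item[--] an idle piece of length $(c_t-c)/M$;
\item[--] a busy piece of length $1/M$ if $x_t=1$, or an idle piece of length $c/M$ if $x_t=0$.
\end{itemize}
The fluid cost of a slotted schedule is its cost divided by $M$.

The policy keeps counters $u_1,u_2\in[0,1]$, initially $0$. In busy pieces they rise at rates $p$ and $q$, each stopping at $1$. In idle pieces they fall at rate $1$, each stopping at $0$. Thus $u_1\ge u_2$. We call $(0,0)$ the \emph{bottom} and $(1,1)$ the \emph{top}.

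\begin{center}
\fbox{\parbox{0.93\linewidth}{
\textbf{Algorithm 1: $\alpha$-TwoTimer}, with parameters $0<\tau\le T$ and $0<\ell\le1$.
\begin{enumerate}
\item At level $0$, move to $\alpha$ when the busy length since the last visit to the bottom reaches $\tau$.
\item At level $1$, move to $\alpha$ when the idle length since the last visit to the top reaches $\ell$.
\item At level $\alpha$, move to $0$ at the bottom and to $1$ at the top.
\end{enumerate}
Output: $r_t$ is the fluid level after the first piece of time-slot $t$.}}
\end{center}

The output is online because the first piece depends only on the announced rent. The policy has three modes. The \emph{full} mode is Algorithm~1. The \emph{capped} mode omits the move to level $1$. The \emph{empty} mode never hosts. The mode and the parameters are fixed in advance, as specified in Appendix~\ref{app:upper}.

\section{Analytical Results: Three Hosting Levels}\label{sec:three}
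The proofs for this section are in Appendix~\ref{app:three}. We begin by defining $\rho^*$. If $m\ge1$, let $\rho^*=1$. If $m<1$ and $a\le c$, let $\rho^*=\min\{1/a,\,3-2a\}$. In the remaining case $c<\min\{1,a\}$, let $\Omega=1+cT=\alpha+bT$ and
\begin{gather*}
R_1(\tau)=\frac{\tau+\alpha+\alpha\min\{1,p\tau\}}{\min\{\tau,\alpha+b\tau\}},\qquad
R_2(\ell)=\frac{1-\alpha+\ell(1+aT)}{\ell\,\Omega},\\
R_3(\tau,\ell)=\frac{1+\tau+a(T-\tau)+\ell+\alpha(1-\ell)}{\Omega}.
\end{gather*}
With $\tau$ ranging over $(0,T]$ and $\ell$ over $(0,1]$, define
\begin{equation}\label{eq:rho}
\rho^*=\min\Big\{\frac1c,\ \ \min_{\tau}\max\Big\{\frac ac,R_1(\tau)\Big\},\ \ \min_{\tau,\ell}\max\{R_1(\tau),R_2(\ell),R_3(\tau,\ell)\}\Big\}.
\end{equation}
The three terms correspond to the empty, capped and full modes. The functions $R_i$ describe three round trips of the counters. The first leaves the bottom and turns back when the policy fetches. The second leaves the top and turns back when the policy evicts. The third goes from the bottom to the top and back.

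\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:input} and~\ref{as:three}, for every $M>0$, $\alpha$-TwoTimer with a suitable mode and parameters has competitive ratio at most
\[
\rho^*+\frac1M\max\Big\{2,\frac{1-g(\alpha)}{\alpha}\Big\}.
\]
\end{theorem}

The next result shows that the leading term cannot be improved.

\begin{theorem}\label{thm:lower}
Under Assumptions~\ref{as:input} and~\ref{as:three}, for every $M>0$, every deterministic online policy $\cP$ has $\rho^{\cP}\ge\rho^*$. More strongly, if $C^{\cP}\le\rho\,C^{\OPT}+K$ for a constant $K$ and all inputs with $c_t\equiv\cmin$, then $\rho\ge\rho^*$.
\end{theorem}

Hence the optimal deterministic ratio tends to $\rho^*$ as $M\to\infty$, whatever the value of $\cmax$. We now compare $\rho^*$ with the two-level ratio and give its worst case over the rent in closed form.

\begin{corollary}\label{cor:closed}
(a) If $c<\min\{1,a\}$, then $\rho^*<3-2c$.

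(b) Let $\bar g=\min\{g(\alpha),1-\alpha\}$ and $\bar\alpha=\min\{\alpha,1-g(\alpha)\}$. Let $\hat\rho\in(2,3)$ solve
\begin{equation}\label{eq:root}
\frac{\alpha}{\hat\rho-2+\bar g}+\frac{1-\alpha}{\hat\rho-2+\bar\alpha}=1 .
\end{equation}
Then $\rho^*$ is nonincreasing in $\cmin$, and
\[
\lim_{\cmin\to0}\rho^*=\max\{\hat\rho,\,3-2\bar g\}\in[5/2,3).
\]
The limit equals $5/2$ exactly when $\alpha=g(\alpha)=1/2$.
\end{corollary}

For the pairs $(\alpha,g(\alpha))=(0.239,0.38)$ and $(0.5,0.7)$ used in the experiments of \cite{source}, this limit is about $2.73$ and $2.61$.

\begin{remark}\label{rem:useful}
Let $\alpha+g(\alpha)\ge1$ and $c\le1/2$, so that $a>c$. By \cite[Theorem~1]{source}, the offline optimum does not need level $\alpha$, and $\alpha$-RR never uses it. Every deterministic policy that avoids this level has ratio at least $3-2c$, by Theorem~\ref{thm:many} below with $k=1$. By Corollary~\ref{cor:closed}(a), $\alpha$-TwoTimer is strictly better than all such policies once $M$ is large.
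\end{remark}

\section{Analytical Results: More Hosting Levels}\label{sec:many}
We keep Assumption~\ref{as:input} and allow levels $0=\alpha_0<\dots<\alpha_k=1$, on which $g$ decreases strictly from $1$ to $0$. Write
\[
w_j=\alpha_j-\alpha_{j-1},\qquad \gamma_j=g(\alpha_{j-1})-g(\alpha_j),\qquad a_j=g(\alpha_j)+c\alpha_j .
\]
For $c<1$ and $\rho>1$, let $n$ be the least index with $a_n\le\rho c$, and let $d_j=(\rho-a_{j-1})/(1-c)-\alpha_j$. Call $\rho$ \emph{admissible} if $d_1,\dots,d_n>0$ and $\sum_{j=1}^n w_j/d_j\le1$. The proofs for this section are in Appendix~\ref{app:many}.

\begin{theorem}\label{thm:many}
Suppose that $c<1$, and that $\alpha_j+g(\alpha_j)\ge1$ and $c\le\gamma_j/w_j$ for $j=1,\dots,k$. Let $\rho_k$ be the infimum of the admissible values, and let $\kappa=\max_j\gamma_j/w_j$. Then, over deterministic online policies,
\[
\rho_k\le\inf_{\cP}\rho^{\cP}\le(1+\kappa/M)\,\rho_k .
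\]
\end{theorem}

For $k=1$ we recover the value $\min\{3-2c,1/c\}$ of \cite{chase}. For $g(r)=1-r$, $\alpha_j=j/k$ and $c<1/(3k)$, every $\rho\le3$ has $n=k$ and $d_j=(\rho-1)/(1-c)-1/k$. Therefore
\[
\rho_k=1+(1-c)(1+1/k),
\]
which tends to $2+1/k$ as $c\to0$. For convex service costs we prove an upper bound only.

\begin{theorem}\label{thm:fine}
Let $g$ be convex, strictly decreasing and $\kappa$-Lipschitz on $[0,1]$, with $g(0)=1$ and $g(1)=0$. For every $\varepsilon>0$ there is $\bar w>0$, depending only on $g$ and $\varepsilon$, such that whenever $\max_jw_j\le\bar w$, some deterministic online policy has competitive ratio at most $2+\varepsilon+\kappa/M$.
\end{theorem}

\section{Conclusions}
With one partial level and a large fetch cost, three round trips determine the optimal deterministic ratio, and a policy with two timers attains it in the limit. We have not determined the exact ratio for finite $M$, or for general convex $g$ with four or more levels. Randomized policies and stochastic arrivals are not treated here.

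\appendix
\section{Proofs for Three Hosting Levels}\label{app:three}

\subsection{Preliminary Lemmas}
The first two lemmas hold for any number of levels, in the notation of Section~\ref{sec:many}. They also hold if the conversion into pieces uses $c=0$ in place of $c=\cmin$. A dot denotes the derivative with respect to length.

Fix rates $p_1\ge\dots\ge p_k\ge p_{k+1}=0$ such that $m=1-\sum_jw_jp_j\ge0$ and
\begin{equation}\label{eq:rates}
A(\alpha_j)\ge1-\sum_{i\le j}w_ip_i\qquad(1\le j\le k).
\end{equation}
Define counters $u_1\ge\dots\ge u_k$ as in Section~\ref{sec:policy}, with $u_j$ rising at rate $p_j$. Let
\[
V=m\cdot(\text{busy length so far})+\sum_jw_j\cdot(\text{total rise of }u_j\text{ so far}).
\]
The first lemma relates $V$ to the offline cost.

\begin{lemma}\label{lem:offline}
We have $C^{\OPT}\ge MV$. Equality holds if $c_t\equiv c$ and \eqref{eq:rates} is tight whenever $p_j>p_{j+1}$.
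\end{lemma}
\begin{proof}
For a schedule at level $r$, let $y_j=1$ if $r\ge\alpha_j$ and $y_j=0$ otherwise. Put $W=V+\sum_jw_jy_j(1-u_j)\ge V$. A change of level increases $W$ by at most its cost. In a busy piece, $\dot W=m+\sum_jw_j(1-y_j)\dot u_j\le A(r)$. In an idle piece, $\dot W\le r$. So the fluid cost is at least $W$.

If $c_t\equiv c$, each time-slot is a single piece. Consider the values of $u_j$ at the ends of slots $t,t+1,\dots$. Set $y_j$ in slot $t$ to the first of these values that lies in $\{0,1\}$, or to $0$ if there is none. Since $u_j\ge u_{j+1}$, we have $y_j\ge y_{j+1}$, so this defines a schedule. Its nonzero levels $\alpha_j$ satisfy $p_j>p_{j+1}$.

In a busy slot with $y_j=0$, the counter $u_j$ stays below $1$. In an idle slot with $y_j=1$, it stays above $0$. Also, $y_j$ rises only when $u_j=0$ and falls only when $u_j=1$. Hence the fluid cost equals $W$. At the end $y_j=1$ implies $u_j=1$, so $W=V$.
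\end{proof}

The next lemma bounds the cost of deciding before the request is seen. A move across several levels counts as several moves.

\begin{lemma}\label{lem:slot}
Suppose that a fluid policy moves up only in busy pieces and down only in idle pieces. Let $r_t$ be its level after the first piece of slot $t$. Then the cost of $(r_t)$, divided by $M$, is at most the fluid cost plus a surcharge $\delta_j=\max\{\gamma_j,cw_j\}/M$ for each move from $\alpha_{j-1}$ to $\alpha_j$.
\end{lemma}
\begin{proof}
Sampling the levels does not increase the fetch cost. During the first piece of slot $t$, the fluid level is at least $r_t$. During the second it starts at $r_t$ and is monotone. If that piece is busy, staying at $r_t$ costs at most $(\gamma_j-cw_j)^+/M$ extra for each move up to $\alpha_j$. If it is idle, staying costs at most $cw_j/M$ extra for each move down from $\alpha_j$. Charge each downward move to the preceding upward move across the same gap. The two charges sum to $\delta_j$.
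\end{proof}

For the rest of this appendix there are three levels, and $m<1$ unless stated otherwise. The rates $(p_1,p_2)=(p,q)$ give the same $m$ as in Section~\ref{sec:policy}. They satisfy \eqref{eq:rates} and the tightness condition of Lemma~\ref{lem:offline}. In a busy piece off the top, $\dot V=b+\alpha\dot u_1$.

Fix $\rho\ge1$. For a policy with fluid cost $F$ so far, define
\[
X=F-\rho V+\alpha u_1,\qquad
\psi(\sigma)=\sigma-\rho b\sigma-(\rho-1)\alpha\min\{1,p\sigma\}.
\]
The function $\psi$ is convex and $\psi(0)=0$. Since $\min\{\tau,\alpha+b\tau\}=b\tau+\alpha\min\{1,p\tau\}$,
\begin{equation}\label{eq:I1}
\alpha+\psi(\tau)=(R_1(\tau)-\rho)\min\{\tau,\alpha+b\tau\}.
\end{equation}
For $\tau\le1/p$ we have $R_1(\tau)=1+\alpha p+\alpha/\tau$, and in particular $R_1(1/p)=3-2b$. These formulas also make sense when $q=0$.

When $q>0$, let $\eta=(\rho b-a)T$ and $h=\rho\alpha+\eta=\rho\Omega-aT$. At level $r$, define
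\[
Y=F-\rho V+(1-r)+\rho\alpha u_1+\eta u_2-h .
\]
The other two ratios satisfy
\begin{align}
1-\alpha+\ell(1-h)&=(R_2(\ell)-\rho)\,\ell\,\Omega,\label{eq:I2}\\
1-h+(1-a)\tau+\alpha+(1-\alpha)\ell&=(R_3(\tau,\ell)-\rho)\,\Omega.\label{eq:I3}
\end{align}
Both theorems rest on the following properties of $X$ and $Y$.

\begin{lemma}\label{lem:XY}
Let $q>0$.
\begin{enumerate}
\item[(i)] Fetching an amount $z$ adds $z$ to $X$ and leaves $Y$ unchanged. Evicting $z$ adds $z$ to $Y$ and leaves $X$ unchanged.
\item[(ii)] In a busy piece, $\dot Y=A(r)-a$ off the top and $\dot Y=A(r)-\rho c$ at the top. In an idle piece, $\dot X=r-\alpha$ off the bottom and $\dot X=r$ at the bottom.
\item[(iii)] Suppose $h\ge\alpha$. Then $Z=Y-X-(1-r)$ lies in $[-h,-\alpha]$, and equals $-h$ at the bottom and $-\alpha$ at the top. We have $\dot X\le\dot Y$ in busy pieces and $\dot Y\le\dot X$ in idle pieces. Over an idle length $\beta$, the sum $\rho\alpha u_1+\eta u_2$ falls by at most $h\min\{\beta,1\}$.
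\end{enumerate}
The claims about $X$ in (i) and (ii) also hold when $q=0$.
\end{lemma}
\begin{proof}
Parts (i) and (ii) follow from the definitions and $\eta q=\rho b-a$. For (iii), note that $Z=(\rho-1)\alpha u_1+\eta u_2-h$. If $b=a$, then $\eta\ge0$, so both coefficients are nonnegative. If $b<a$, then $u_1=u_2$, so $Z=(h-\alpha)u_1-h$ and $\rho\alpha u_1+\eta u_2=hu_1$. All the claims follow in either case.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
In this subsection $F$ includes the surcharges of Lemma~\ref{lem:slot}, each of which increases both $X$ and $Y$. By Lemmas~\ref{lem:offline} and~\ref{lem:slot}, the ratio is at most $\rho$ if $X\le0$ at all times.

\begin{lemma}\label{lem:invariant}
In the full mode with $q>0$, we have $X\le0$ at all times if
\begin{align}
\alpha+\psi(\tau)+\delta_1&\le0,\label{eq:U1}\\
1-\alpha+\ell(1-h)+\delta_2&\le0,\label{eq:U2}\\
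1-h+(1-a)\tau+\alpha+(1-\alpha)\ell+\delta_1+\delta_2&\le0.\label{eq:U3}
\end{align}
In the capped mode, the same holds if \eqref{eq:U1} is satisfied and $a\le\min\{1,\rho m\}$.
\end{lemma}
\begin{proof}
Consider the full mode. By \eqref{eq:U2}, $h>1$, so Lemma~\ref{lem:XY}(iii) applies. Let $Y_0=1-h+(1-a)\tau+\delta_1$. We show by induction over the stays at each level that $X\le0$ always, and that $Y\le Y_0$ at level $\alpha$.

\emph{Level $0$.} The stay begins at the bottom with $X\le0$. Consider the time since a visit to the bottom. Let its busy length be $\sigma\le\tau\le T$, and let $U$ be the total rise of $u_1$ in it. Then $U\ge u_1$ and $U\ge\min\{1,p\sigma\}$. The change in $X$ is
\[
\sigma-\rho(b\sigma+\alpha U)+\alpha u_1\le\psi(\sigma)\le0,
\]
where the last step uses convexity and \eqref{eq:U1}. Thus $X\le0$ throughout the stay, including at every return to the bottom. By \eqref{eq:U1}, this remains true after the fetch. At the last visit to the bottom, $Y=X+1-h\le1-h$. After that, $Y$ changes at rate $1-a$ in busy pieces and does not increase in idle pieces. So $Y\le Y_0$ after the fetch.

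\emph{Level $\alpha$.} The stay ends as soon as the bottom or the top is reached. By Lemma~\ref{lem:XY}(ii) and (iii), neither $X$ nor $Y$ increases during it. A move to level $0$ preserves $X\le0$.

\emph{Level $1$.} The stay begins at the top with $Y\le Y_0+\delta_2$. In busy pieces $\dot Y\le0$, since $c<a$ and $\rho\ge1$. As $\ell\le1$, both counters are positive before the stay ends, so $\dot Y=1-h<0$ in idle pieces. After the eviction, \eqref{eq:U2} gives
\[
Y\le Y_0+\delta_2+\ell(1-h)+1-\alpha\le Y_0 .
\]
At every visit to the top, $X=Y+\alpha\le Y_0+\delta_2+\alpha$. Since the latest such visit, $X$ has grown by at most $(1-\alpha)\ell$. Hence $X\le0$ by \eqref{eq:U3}.

In the capped mode, the argument for $X$ at level $0$ is unchanged. At level $\alpha$, we have $\dot X=0$ in idle pieces and $\dot X=a-\rho m\le0$ in busy pieces at the top. In other busy pieces, $\dot X=a-\rho b-(\rho-1)\alpha\dot u_1$. This is nonpositive if $b=a$. If $b<a$, then $\dot u_1=p$ and $\dot X=a+\alpha p-\rho$. In that case $\tau\le T=1/p$, so $\rho\ge R_1(\tau)>1+\alpha p\ge a+\alpha p$.
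\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Every request costs any schedule at least $\min\{1,m\}$. So the empty mode suffices if $m\ge1$ or $\rho^*=1/m$.

Otherwise, let $\varepsilon=\max\{2,(1-g(\alpha))/\alpha\}/M$ and $\rho=\rho^*+\varepsilon$. If $q=0$, use the capped mode and put $\tau_0=1/p$. If $q>0$, use a mode and parameters $\tau_0,\ell_0$ attaining \eqref{eq:rho}. Set
\[
\tau=\max\Big\{\tau_0,\ \min\Big\{\frac1p,\ \tau_0\Big(1+\frac{\delta_1}{\alpha}\Big)\Big\}\Big\},\qquad
\ell=\min\Big\{1,\ \ell_0\Big(1+\frac{\delta_2}{1-\alpha}\Big)\Big\},
\]
where $\ell$ is needed only in the full mode.

We have $\delta_1=\max\{1-g(\alpha),\alpha c\}/M\le\varepsilon\alpha$, because $a<1$ or $c<1$. Also $R_1(\tau)\le R_1(\tau_0)\le\rho^*$. If $\tau\ge1/p$, then $\min\{\tau,\alpha+b\tau\}\ge\alpha$, and \eqref{eq:I1} gives \eqref{eq:U1}. If $\tau<1/p$, then $R_1(\tau)+\delta_1/\tau=R_1(\tau_0)$, which again gives \eqref{eq:U1}. In the capped mode $a\le\rho^*m<1$, so Lemma~\ref{lem:invariant} applies.

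In the full mode $a>c$, so $\delta_2=g(\alpha)/M$ and $\delta_1+\delta_2=\max\{1,a\}/M$. Since $a<1+c\le\Omega$, we get $2(\delta_1+\delta_2)\le\varepsilon\Omega$. If $\ell=1$, then \eqref{eq:U2} follows from $R_2(1)\le\rho^*$ and $\delta_2\le\varepsilon\Omega$. If $\ell<1$, it follows from $R_2(\ell)+\delta_2/(\ell\Omega)=R_2(\ell_0)$. Finally, $1-a\le\alpha p$ and $0\le\tau-\tau_0\le\delta_1/(\alpha p)$, so
\[
(1-a)(\tau-\tau_0)+(1-\alpha)(\ell-\ell_0)\le\delta_1+\delta_2 .
\]
By \eqref{eq:I3} at $(\tau_0,\ell_0)$, the left side of \eqref{eq:U3} is at most $-\varepsilon\Omega+2(\delta_1+\delta_2)\le0$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:closed}(a)}
We prove this part first because the lower bound uses it. If $c>1/2$, then $\rho^*\le1/c<3-2c$. Let $c\le1/2$. We have $R_1(1/p)=3-2b<3-2c$. Since $a=b$ or $T=1/p$, we also have $1/p+a(T-1/p)=\alpha+bT=\Omega$. As $\Omega\ge1/(1-c)$,
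\[
R_3(1/p,1)=1+2/\Omega\le3-2c .
\]
Moreover, $R_3(1/p,1)-R_2(1)=(\alpha+(1-a)/p)/\Omega>0$, because $a-1<\alpha c\le\alpha(1-c)\le\alpha p$. Taking $\tau=1/p$ and $\ell$ slightly below $1$ makes all three ratios smaller than $3-2c$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
The idea is to start the three round trips from histories at which $X$ or $Y$ is almost as large as possible.

The offline cost is unbounded, so $\rho\ge1$. We may assume $\rho m<1$, since otherwise $\rho\ge\max\{1,1/m\}\ge\rho^*$. All rents equal $c$. A \emph{moment} is a finite input, considered just after $\cP$ has chosen and fetched its level for the next slot. Let $F$ be the cost paid by then, divided by $M$, with no surcharges. By Lemma~\ref{lem:offline}, $F-\rho V$ is bounded above over all moments. This has two consequences.
\begin{itemize}
\item[--] If requests stop, $\cP$ eventually reaches level $0$, because $V$ stays constant.
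\item[--] If requests never stop, $\cP$ eventually reaches a level $r$ with $A(r)\le\rho m$, because $V$ eventually grows at rate $m$.
\end{itemize}
Let $X^*$ be the supremum of $X$ over all moments, and let $\varepsilon>0$ be small.

\medskip\noindent\emph{Step 1: leaving level $0$.}
Take a moment with $X\ge X^*-\varepsilon$ and withhold requests until $\cP$ is at level $0$. By Lemma~\ref{lem:XY}(i) and (ii), $X$ does not decrease. Call the resulting moment $\mu$. From $\mu$, send requests until $\cP$ leaves level $0$, after busy length $\sigma$. Then $X$ grows by at most $\varepsilon$, and by at least
\[
\sigma+\alpha-\rho m\sigma-(\rho-1)\alpha\min\{1,p\sigma\}-\rho(1-\alpha)\min\{1,q\sigma\}.
\]
This expression equals $\alpha+\psi(\sigma)$ for $\sigma\le T$ and increases for $\sigma\ge T$. With $\tau=\min\{\sigma,T\}$ we obtain
\begin{equation}\label{eq:L1}
\alpha+\psi(\tau)\le\varepsilon .
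\end{equation}

If $q=0$, then $\psi$ is linear up to $1/p$ and increasing afterwards, so $\psi\ge\min\{0,\psi(1/p)\}$. Letting $\varepsilon\to0$ gives $\rho\ge R_1(1/p)=3-2a\ge\rho^*$.

If $q>0$, take a limit point of $\tau$ in $[0,T]$ as $\varepsilon\to0$. It is positive by \eqref{eq:L1}, so $\min_\tau R_1(\tau)\le\rho$. This finishes the proof when $\rho\ge a/c$.

From now on $q>0$ and $\rho c<\min\{1,a\}$. Continued requests therefore always bring $\cP$ to level $1$. Let $Y^*$ be the supremum of $Y$ over moments at level $1$. It is finite.

\medskip\noindent\emph{Step 2: we have $h\ge\alpha$.}
If $b=a$, then $h=\rho\alpha+\eta\ge\alpha$. Let $b<a$, so that $u_1=u_2$, $\Omega=T=1/p$ and $h=(\rho-a)T$. If $a\le1$, Step~1 gives $\rho>1+\alpha p$, and hence $h>\alpha$.

If $a>1$, send requests from $\mu$ until $\cP$ reaches level $1$. Let the busy length be $\sigma'$ and let the common counter rise by $z\le1$, so that $\sigma'\ge Tz$. Then $F$ grows by at least $1+\sigma'$, and $V$ grows by $c\sigma'+z$. The change in $X$ gives
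\[
\varepsilon\ge1+(1-\rho c)\sigma'-(\rho-\alpha)z\ge1-z\big((\rho-1)T-\alpha\big).
\]
Letting $\varepsilon\to0$ yields $(\rho-1)T\ge1+\alpha$. On the other hand, $\rho<1/c$ gives $(\rho-1)T<1/c$. Thus $a-1<\alpha c<1-c$, and so
\begin{equation}\label{eq:d}
d:=(a-1)T<1,\qquad h=(\rho-1)T-d>\alpha .
\end{equation}
Lemma~\ref{lem:XY}(iii) now applies in all cases.

\medskip\noindent\emph{Step 3: leaving level $1$.}
Take a moment $\nu$ at level $1$ with $Y\ge Y^*-\varepsilon$. Withhold requests until $\cP$ leaves level $1$, after idle length $\beta$, and put $\ell=\min\{\beta,1\}$. Including the eviction, $Y$ changes by at least $\ell+1-\alpha-h\ell$. Now send requests until $\cP$ returns to level $1$. If $a\le1$, or if $\cP$ is never at level $0$ in between, then $Y$ does not decrease during these requests. In that case
\begin{equation}\label{eq:L2}
1-\alpha+\ell(1-h)\le\varepsilon .
\end{equation}

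The other possibility is that $a>1$ and $\cP$ visits level $0$. Let $z\le\ell$ be the fall of the common counter. The idle slots change $Y$ by $\beta-hz\ge z(1-h)$, and the evictions add at least $1$. The requests reduce $Y$ only at level $0$ off the top, at rate $a-1$ and for a length of at most $T$. Hence $1-d+z(1-h)\le\varepsilon$. For $\varepsilon<1-d$ this forces $h>1$, and then $2-d-h\le\varepsilon$. If this possibility occurs for arbitrarily small $\varepsilon$, then $(\rho-1)T=h+d\ge2$. This means $\rho\ge3-2c>\rho^*$, by Corollary~\ref{cor:closed}(a). We may therefore assume that \eqref{eq:L2} holds for all small $\varepsilon$.

\medskip\noindent\emph{Step 4: comparing the two suprema.}
At $\nu$, Lemma~\ref{lem:XY}(iii) gives $X\ge Y+\alpha$. During the idle slots of Step~3, $X$ grows by at least $(1-\alpha)\ell$. Therefore
\[
X^*\ge Y^*-\varepsilon+\alpha+(1-\alpha)\ell .
\]
At $\mu$, the same lemma gives $Y\ge X+1-h$. Send requests from $\mu$ until $\cP$ reaches level $1$. If $a\le1$, then $Y$ grows by at least $(1-a)\sigma\ge(1-a)\tau$. If $a>1$, then $Y$ falls by at most $(a-1)T$, and we redefine $\tau=T$. This preserves \eqref{eq:L1}, because $R_1$ is then decreasing on $(0,T]$ and so $R_1(T)\le\rho$. In both cases
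\[
Y^*\ge X^*-\varepsilon+1-h+(1-a)\tau .
\]
Adding the two inequalities gives
\begin{equation}\label{eq:L3}
1-h+(1-a)\tau+\alpha+(1-\alpha)\ell\le2\varepsilon .
\end{equation}
Take a limit point of $(\tau,\ell)$ in $[0,T]\times[0,1]$ as $\varepsilon\to0$. Both coordinates are positive, by \eqref{eq:L1} and \eqref{eq:L2}. By \eqref{eq:I1}--\eqref{eq:I3}, the bounds \eqref{eq:L1}, \eqref{eq:L2} and \eqref{eq:L3} give $R_1,R_2,R_3\le\rho$ at this point. Hence $\rho\ge\rho^*$.\qed

\subsection{Proof of Corollary~\ref{cor:closed}(b)}
For any $\cmax$, Theorems~\ref{thm:upper} and~\ref{thm:lower} identify $\rho^*$ as the limit of the optimal ratio. Raising $\cmin$ shrinks the set of inputs, so $\rho^*$ is nonincreasing in $\cmin$.

As $c\to0$, the first two terms of \eqref{eq:rho} diverge. The third is continuous at $c=0$: the length $T$ has a finite positive limit, and the bounds $R_1\ge\alpha/\tau$ and $R_2\ge(1-\alpha)/(\ell\Omega)$ keep the minimizers away from $0$. We therefore evaluate it at $c=0$, where $a=g(\alpha)$, $b=\bar g$, $\Omega=1$ and $aT=1-\bar\alpha$. There
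\[
R_2=2-\bar\alpha+\frac{1-\alpha}{\ell},\qquad R_3=2+\alpha-\bar\alpha+(1-a)\tau+(1-\alpha)\ell>2 .
\]
We may restrict to $\tau\le1/p$. Indeed, $R_3$ increases in $\tau$. If $b\le1/2$, then $R_1$ is nondecreasing beyond $1/p$, and if $b>1/2$, then $R_1(1/p)<2$. On the restricted range, $R_1=2-\bar g+\alpha/\tau$.

For $\rho>2$, the least values with $R_1,R_2\le\rho$ are $\tau_\rho=\alpha/(\rho-2+\bar g)$ and $\ell_\rho=(1-\alpha)/(\rho-2+\bar\alpha)$. Put $N=\rho-1+\bar g-a=\rho-1+\bar\alpha-\alpha>0$. Then $N\tau_\rho=\alpha+(1-a)\tau_\rho$ and $N\ell_\rho=(1-\alpha)(1+\ell_\rho)$, so
\[
\rho-R_3(\tau_\rho,\ell_\rho)=N(1-\tau_\rho-\ell_\rho).
\]
Thus the third term of \eqref{eq:rho} is at most $\rho$ exactly when $\tau_\rho+\ell_\rho\le1$ and $\tau_\rho\le1/p$. These conditions say that $\rho\ge\hat\rho$ and $\rho\ge3-2\bar g$.

The left side of \eqref{eq:root} is decreasing in $\hat\rho$ and is below $1$ at $3$. At $5/2$ it is at least $f(\alpha)+f(1-\alpha)\ge1$, where $f(z)=z/(3/2-z)$ is strictly convex. Equality holds exactly when $\alpha=\bar\alpha=\bar g=1/2$.\qed

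\section{Proofs for More Hosting Levels}\label{app:many}

\subsection{Proof of Theorem~\ref{thm:many}}
Take all rates $p_j=1-c$, so that both parts of Lemma~\ref{lem:offline} apply. All counters have a common value $u$. In a busy piece, $\dot V=1$ if $u<1$ and $\dot V=c$ if $u=1$. Let $s_j=(\rho-a_j)/(1-c)$, so that $d_j=s_{j-1}-\alpha_j$. The $s_j$ are nondecreasing because $c\le\gamma_j/w_j$.

\medskip\noindent\emph{Upper bound.}
Let $\rho$ be admissible, and put $\theta_j=\sum_{i=1}^jw_i/d_i\le1$ for $0\le j\le n$. The fluid policy holds level $\alpha_j$ when $\theta_j$ is the threshold most recently visited by $u$. Let $P_j=\sum_{i=1}^j\alpha_i(\theta_i-\theta_{i-1})$. At level $\alpha_j$, use the potential
\[
\Phi_j(u)=P_j+\begin{cases}\alpha_j(u-\theta_j)&u\le\theta_j,\\ s_j(u-\theta_j)&u\ge\theta_j.\end{cases}
\]
Its slope lies in $[\alpha_j,s_j]$, since $s_0>0$ and $s_j\ge s_{j-1}>\alpha_j$ for $j\ge1$. It is nonnegative at all states visited, since $u\ge\theta_{j-1}$ at level $\alpha_j>0$.

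The quantity $F-\rho V+\Phi_j(u)$ starts at $0$. It does not increase while $u$ moves, by the slope bounds. It does not increase at $u=0$, where the level is $0$, or at $u=1$, where the level is $\alpha_n$ and $a_n\le\rho c$. Changes of level preserve it, because
\[
\Phi_{j-1}(\theta_j)=\Phi_j(\theta_j)+w_j,\qquad\Phi_j(\theta_{j-1})=\Phi_{j-1}(\theta_{j-1}).
\]
So $F\le\rho V$. The surcharges $\delta_j=\gamma_j/M\le\kappa w_j/M$ add at most $\kappa F/M$.

\medskip\noindent\emph{Lower bound.}
Let $\rho>1$ be inadmissible. Then $n\ge1$, and there are positive lengths $\ell_1,\dots,\ell_n$ with sum $1$ and $d_j\ell_j\le w_j$. If all $d_j$ are positive, scale down the numbers $w_j/d_j$. Otherwise, give almost all the length to an index with $d_j\le0$.

Put $\theta_j=\ell_1+\dots+\ell_j$. For $0\le i\le k$, let $\Psi_i$ be continuous with $\Psi_i(0)=0$, and give it the following slope on $(\theta_{j-1},\theta_j)$:
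\[
s_{j-1}\ \ (\ge s_i)\quad\text{if }j>i,\qquad\qquad s_{j-1}-w_j/\ell_j\ \ (\le\alpha_j\le\alpha_i)\quad\text{if }j\le i .
\]
Then $0\le\Psi_{i-1}-\Psi_i\le w_i$. Hence changes of level do not decrease $G=F-\rho V+\Psi_i(u)$, where $\alpha_i$ is the current level.

Keep the rent at $c$. When the policy is at level $\alpha_i$, send a request exactly if $i<n$ and $u\ge\theta_i$. In a busy slot, $\dot G\ge a_i-\rho+(1-c)s_i=0$ while $u<1$, and $\dot G=a_i-\rho c>0$ at $u=1$. In an idle slot, $u$ moves only through intervals with $j\le i$, so $\dot G\ge0$. Thus $F-\rho V$ is bounded below. Level $0$ always receives a request, so every slot costs at least $\min\{1,c\alpha_1\}$, and $F\to\infty$. By Lemma~\ref{lem:offline}, the ratio is at least $\rho$, even allowing an additive constant.\qed

\subsection{Proof of Theorem~\ref{thm:fine}}
Convert the slots into pieces with $c=0$. Take $p_j=\gamma_j/w_j$, which is nonincreasing by convexity. Then $m=0$, and $V$ is the total rise of $v=\sum_jw_ju_j$. The fluid policy holds the level most recently visited by $v$. Its fetch cost is at most $V$, and its surcharges are at most $\kappa V/M$. It remains to bound its rent and service cost by $(1+\varepsilon)V$.

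For a trajectory $y$ in $[0,1]^k$, let $H(y)$ accrue at rate $\sum_j\gamma_j(1-y_j)$ in busy pieces and $\sum_jw_jy_j$ in idle pieces. Differentiating shows that $H(u)=V-\frac12\sum_jw_ju_j^2\le V$. Let $f_j$ be $(v-\alpha_{j-1})/w_j$ clipped to $[0,1]$. Among vectors with $\sum_jw_jy_j=v$, the vector $f$ maximizes $\sum_j\gamma_jy_j$. Hence $H(f)\le V$.

The indicator vector of the policy's level differs from $f$ only in a coordinate $j$ with $\alpha_{j-1}<v<\alpha_j$. Let $\sigma_j$ and $\beta_j$ be the busy and idle lengths that $v$ spends in this interval. The rent and service cost is then at most
\[
V+\sum_j\gamma_j\sigma_j+\sum_jw_j\beta_j .
\]
In this interval $0<u_j<1$, because the counters are ordered. So both $\gamma_j\sigma_j$ and $w_j\beta_j$ are at most $w_jU_j$, where $U_j$ is the total rise of $u_j$.

While $u_j$ rises, $v$ rises at rate at least $g(\alpha_{j-1})$. While $u_j$ falls, $v$ falls at rate at least $\alpha_j$. Also $\alpha_ju_j\le v$ at the end of the input. Therefore
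\[
\sum_jg(\alpha_{j-1})\sigma_j\le V,\qquad\sum_j\alpha_j\beta_j\le V,\qquad
w_jU_j\le\min\Big\{\frac{\gamma_j}{g(\alpha_{j-1})},\frac{w_j}{\alpha_j}\Big\}V .
\]
Fix $\zeta\in(0,1/2)$. Split the first sum below according to whether $\alpha_j\le1-\zeta$, and the second according to whether $\alpha_j\le\zeta$. This gives
\[
\sum_j\gamma_j\sigma_j\le\Big(\frac{\kappa\bar w}{g(1-\zeta)}+\frac{\zeta+\bar w}{1-\zeta}\Big)V,\qquad
\sum_jw_j\beta_j\le\Big(\frac{\kappa\zeta}{g(\zeta)}+\frac{\bar w}{\zeta}\Big)V .
\]
Choosing first $\zeta$ and then $\bar w$ small enough makes the total at most $\varepsilon V$. Lemmas~\ref{lem:offline} and~\ref{lem:slot} complete the proof.\qed

\end{document}
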